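# $k$-Server and Metrical Task Systems with a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary fixes a request sequence, and each request, together with its arrival time, is shown to the algorithm in advance with probability $\varepsilon$. Zhu, Gollapudi and Panigrahi recently used such a sample to improve the competitive ratio of the Bahncard problem when trips are cheap. We determine what the sample is worth for the $k$-server problem and for metrical task systems, with no restriction on the metric or the costs. We give a deterministic polynomial-time algorithm that is $O(\varepsilon^{-1}\log(k/\varepsilon))$-competitive for $k$-server on every metric space. Without a sample, deterministic algorithms cannot beat $k$, and randomized algorithms cannot beat $\Omega(\log^2 k)$. We also show that the optimal ratio is $\Theta(\varepsilon^{-1}\log k)$ whenever $(\log k)^{-0.45}\le\varepsilon\le 1/2$, even with randomization. The same results hold for task systems on $n$ states, with $n$ in place of $k$.

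## 1. Introduction

A random sample of the input is among the weakest predictions one can give to an online algorithm, since it carries no advice about how to act. Zhu et al. (2026) brought this model to rent-or-buy problems, where a solution must specify *when* to act and samples therefore carry time stamps. For the Bahncard problem with vanishing trip costs, they obtained competitive ratio $3/2$, and ratio $1$ when the costs are also comparable. They identified an obstruction that comes from time. A solution optimized for the sample is drawn to long stretches that the sample happened to miss, and its true cost can grow without bound. They asked whether other extensions of ski rental can be handled, and whether lower bounds can be proved in this model.

We answer both questions for metrical task systems (MTS) and the $k$-server problem. Both contain a rent-or-buy choice at every distance scale: a request can be served by a round trip (renting) or by a lasting move (buying). Their randomized competitive ratios were long conjectured to be logarithmic, until Bubeck et al. (2023) proved lower bounds of $\Omega(\log^2 n)$ and $\Omega(\log^2 k)$. We show that a sample of any constant rate restores the logarithmic ratio, and that a deterministic algorithm attains it.

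### 1.1. Our Contributions

Our main result, Theorem 5.1, is an $O(\varepsilon^{-1}\log(k/\varepsilon))$-competitive algorithm for $k$-server. The bound has no additive term. It does not depend on the number of points, the aspect ratio or the length of the sequence, and the algorithm does not need to know $\varepsilon$. We first analyze the same algorithm for MTS (Theorem 4.1), where the argument is shorter.

Theorem 6.1 gives a lower bound for randomized algorithms. The resulting worst-case ratios are as follows.

| | No sample, deterministic | No sample, randomized | With a sample (this paper) |
|---|---|---|---|
| $k$-server | $k$ | $\Theta(\log^2 k)$ | $\Theta(\varepsilon^{-1}\log k)$ for $(\log k)^{-0.45}\le\varepsilon\le\frac12$ |
| MTS | $2n-1$ | $\Theta(\log^2 n)$ | $\Theta(\varepsilon^{-1}\log n)$ for $(\log n)^{-0.45}\le\varepsilon\le\frac12$ |

In this range the dependence on $1/\varepsilon$ is linear. For set cover, facility location and Steiner tree it is at most logarithmic (Argue et al., 2022; Hebbar et al., 2026).

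## 2. Related Work

**Task Systems and Servers.** Borodin et al. (1992) introduced MTS and found its deterministic ratio. The randomized upper bound $O(\log^2 n)$ is due to Bubeck et al. (2021). For $k$-server (Manasse et al., 1990), Koutsoupias & Papadimitriou (1995) proved the ratio $2k-1$. Recent preprints obtain $k$ deterministically (Coester et al., 2026) and $O(\log^2 k)$ with randomization (OpenAI, 2026). We do not use either preprint.

**Predictions and Stochastic Inputs.** Learning-augmented algorithms for these problems typically receive suggested actions (Antoniadis et al., 2020; Lindermayr et al., 2022), or correct advice at random times (Emek et al., 2023). Coester & Tudose (2026) learn near-optimal online policies for Markov inputs. Closest to our main theorem are two preprints (arXiv:2612.11992 and arXiv:2612.20155) that prove the ratio $O(\log k)$ for i.i.d. requests. The second serves requests by round trips from fixed centers. We also use round trips, but our sequence is adversarial and our centers must move.

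**Online Algorithms with a Sample.** The model is due to Kaplan et al. (2020). Argue et al. (2022), Gupta et al. (2024) and Hebbar et al. (2026) developed it for minimization problems. Gupta et al. also solve the sample and then pay for each uncovered request separately. Their analysis relies on purchases being permanent, which fails in our setting.

**Tools from Elsewhere.** Our plan discounts distances, in the spirit of the generalized work function algorithm (Burley, 1996), but is computed backwards. Lemma 4.3 is a martingale form of Occam's razor (Blumer et al., 1987); see also Alon et al. (2021). Summing logarithms of volume ratios over scales follows Fakcharoenphol et al. (2004), and the ladders in Appendix C are those of Bender & Farach-Colton (2004). The base game in our lower bound is inspired by the recursive metrics of Bubeck et al. (2023) and the multiscale fluctuations of Leighton & Shor (1989).

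## 3. Problem Definition

**Task Systems.** An instance consists of an $n$-point metric $(X,d)$, an initial state $x_{\rm in}$, and tasks $f_1,\dots,f_T:X\to[0,\infty]$, none identically infinite. On seeing $f_t$, the algorithm moves to a state $x$ and pays the distance moved plus $f_t(x)$.

**Servers.** There are $k$ servers, initially at distinct points of a metric space. Each request $r_t$ is a point that some server must visit, and the cost is the total distance moved. This is a task system whose states are multisets of $k$ points under the minimum matching distance. Here $f_t(x)=0$ if $r_t\in x$, and $f_t(x)=\infty$ otherwise.

**The Sample.** Requests have distinct, increasing time stamps. After the instance is fixed, independent bits $\xi_t$ of mean $\varepsilon\in(0,1]$ are drawn. The requests with $\xi_t=1$ are revealed with their time stamps, and then the whole instance arrives online. A quantity indexed by $t$ is *predictable* if it is determined by the instance and $\xi_1,\dots,\xi_{t-1}$.

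**Competitive Ratio.** Let $\mathrm{OPT}$ be the offline optimum of the whole instance. An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\mathrm{OPT}$ plus a constant independent of the sequence. In our upper bounds this constant is zero.

We put $m=n$ for task systems and $m=k$ for servers. Let $N$ be the least power of $4$ with $N\ge 2^{12}m/\varepsilon$. Balls $B(p,r)$ are closed.

## 4. Warm-Up: Task Systems with a Sample

**Algorithm.** Let $W_0(x)=d(x_{\rm in},x)$ and
$$W_t^+(x)=\min_z\{W_{t-1}(z)+f_t(z)+d(z,x)\}.$$
Set $W_t=W_t^+$ if $t$ is sampled, and $W_t=W_{t-1}$ otherwise. Thus $W_t$ is the work function of the sample.

> **Algorithm 1**
>
> *Offline phase*
> 1. Let $x_T$ minimize $W_T$.
> 2. For $t=T,\dots,1$: if $t$ is sampled, let $x_{t-1}$ minimize $W_{t-1}(z)+\frac12 d(z,x_t)$ over $z$. Otherwise let $x_{t-1}=x_t$.
>
> *Online phase*
>
> 3. If $t$ is sampled, move to $x_t$ and serve the request there.
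> 4. Otherwise, serve it by a round trip from $x_t$ to a state $z$ minimizing $f_t(z)+d(z,x_t)$.

We call $(x_t)$ the *plan*. Unsampled steps change nothing in the offline phase, so this phase needs only the sample.

For $k$-server, every work function value is attained by a lazy schedule followed by a final move. Hence the minimizers in steps 1 and 2 use only initial and sampled points, and we may assume that the metric is finite. Each minimizer is found by a minimum-cost flow (Chrobak et al., 1991), with the final move in step 2 at half price. So the algorithm runs in polynomial time.

**Analysis.** We prove the following guarantee.

**Theorem 4.1.** *Algorithm 1 is $O(\varepsilon^{-1}\log(n/\varepsilon))$-competitive for every metrical task system on $n$ states.*

The function $g_t(x)=\min_z\{f_t(z)+d(z,x)\}$ is $1$-Lipschitz and at most $f_t$. Define $\mathsf{rent}_t=g_t(x_t)$ for unsampled $t$, and $\mathsf{rent}_t=0$ for sampled $t$. Define also the nonnegative predictable quantity
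$$h_t=2\max_x\{W_t^+(x)-W_{t-1}(x)\}.$$
The three lemmas of this section apply to both problems.

**Lemma 4.2.** *The plan starts at $x_{\rm in}$, and:*

1. $\sum_{t\text{ sampled}}f_t(x_t)+\frac12\sum_t d(x_{t-1},x_t)\le\mathrm{OPT}$;
2. $\mathsf{rent}_t\le h_t$ *for all $t$, and* $\mathbb E\sum_t h_t\le N\cdot\mathrm{OPT}$.

*Proof.* Call $x$ *stable at $t$* if $W_t(z)\ge W_t(x)-\frac12d(x,z)$ for all $z$. By its choice and the triangle inequality, each $x_t$ is stable at $t$. Only $x_{\rm in}$ is stable at time $0$.

Let $t$ be sampled, and let $z$ attain $W_t^+(x_t)$. Since $W_t(z)\le W_{t-1}(z)+f_t(z)$, we have $W_t(x_t)\ge W_t(z)+d(z,x_t)$. Stability forces $z=x_t$. Hence
$$W_t(x_t)=W_{t-1}(x_t)+f_t(x_t)\ge W_{t-1}(x_{t-1})+\tfrac12d(x_{t-1},x_t)+f_t(x_t).$$
Summing and using $W_T(x_T)\le\mathrm{OPT}$ gives part 1.

If $t$ is unsampled, then $x_t$ is stable at $t-1$. Therefore
$$W_t^+(x_t)-W_{t-1}(x_t)\ge\min_z\{f_t(z)+\tfrac12d(z,x_t)\}\ge\tfrac12\mathsf{rent}_t.$$
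Finally, predictability and Corollary A.2 give $\mathbb E\sum h_t=\varepsilon^{-1}\mathbb E\sum\xi_th_t\le 8m\,\mathrm{OPT}/\varepsilon$. $\square$

The cost of the algorithm is therefore at most
$$2\,\mathrm{OPT}+2\sum_t\mathsf{rent}_t.\tag{1}$$

**Scales and Ticks.** A *scale* is a number $s\in2^{\mathbb Z}$. For $\sigma\in N^{\mathbb Z}$, *band* $\sigma$ consists of the scales $2^j\sigma$ with $0\le j<\log_2N$. Its *ticks* are the requests in $H_\sigma=\{t:h_t>\sigma\}$. Every request with rent above $\sigma$ is a tick, and
$$\mathbb E\sum_\sigma\sigma|H_\sigma|\le2\,\mathbb E\sum_th_t\le2N\cdot\mathrm{OPT}.\tag{2}$$
We measure time in ticks. This removes the dependence on $T$, and with it the obstruction found by Zhu et al.

**Betting Rules.** The plan depends on the whole sample, so we bound its rent indirectly. A *rule* selects a set of requests, its *bets*. Whether it bets on $t$ may depend on the instance, on $\xi_1,\dots,\xi_{t-1}$, and on an independent random seed. Rules appear only in the analysis.

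**Lemma 4.3.** *Fix a rule, and let $\mu,\kappa,b\ge0$ be functions of the sample. Suppose that for every sample, with probability at least $e^{-b}$ over the seed, the rule makes at least $\mu$ bets, at most $\kappa$ of which are sampled. Then $\mathbb E\mu\le(2/\varepsilon)\,\mathbb E[\kappa+b]$.*

*Proof.* We have $\mathbb E\,e^{\varepsilon/2-\xi_t}\le1$. So for a fixed seed, $\prod_{t\text{ bet}}e^{\varepsilon/2-\xi_t}$ has expectation at most $1$. Let $Z$ be its average over seeds. Then $\ln Z\ge\varepsilon\mu/2-\kappa-b$ for every sample, while $\mathbb E\ln Z\le0$ by Jensen's inequality. $\square$

**Sketches.** Our rules work by guessing approximate trajectories. Fix a band $\sigma$, a unit $\eta>0$ and a constant $A\ge1$. For each $t$, fix a nonempty set $P_t$ of at most $N^6$ *landmarks* in a pseudometric space, independently of the sample.

A *window* is a run of at most $N^6$ consecutive ticks. Its landmark set $P$ is that of its first tick. A *walk of length $\ell$* in the window is a sequence $(y_u,\tau_u)_{u=0}^{\ell}$ such that:

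- $\ell\le N^6$ is a power of two;
- $d(y_u,y_{u+1})\le\eta$ for all $u<\ell$;
- $\tau_0\le\dots\le\tau_\ell$ are ticks of the window.

Indices outside $[0,\ell]$ are clipped to that interval.

For $2^j\le\ell$, a *$j$-sketch* of the walk specifies the window and, for each multiple $u$ of $2^j$ in $[0,\ell]$, a *beacon* $(p,\tau)$. Here $\tau$ is a tick with $\tau_{u-2^j}\le\tau\le\tau_{u+2^j}$. The point $p$ is a landmark, and it must lie in $B(y_u,A2^j\eta)$ if any landmark does.

A *guesser* outputs, at each tick $t$, a list of candidate sketches with windows starting at $t$. It uses only its seed and $P_t$, and it names later ticks by their offsets in the sequence of ticks. A rule can therefore run a guesser.

**Lemma 4.4.** *There are guessers $G_j$, for $0\le j<\log_2N$, with the following property. Fix a sample and an ordered family of walks of total length $\Lambda$. With probability at least $e^{-b_j}$, $G_j$ outputs one $j$-sketch of each walk of length at least $2^j$, in order within each window, and nothing else. Here*
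$$\sum_j2^jb_j=O\big(\Lambda\log N+|H_\sigma|/N^3\big).$$

Guessing every beacon from scratch would give $\Lambda\log^2N$. The lemma saves a logarithm by guessing each scale from the one above it. Appendix B proves the lemma and deduces Theorem 4.1.

## 5. $k$-Server with a Sample

**Theorem 5.1.** *Algorithm 1 is $O(\varepsilon^{-1}\log(k/\varepsilon))$-competitive for the $k$-server problem on every metric space.*

In an $n$-point space, tiny moves cannot accumulate into a large displacement, so each move matters to only a few bands. In a general space a server can drift, and its movement then shows up in arbitrarily many bands. We cannot afford to sketch all of it.

### 5.1. Gaps and Misses

**A Continuous Clock.** Embed the metric isometrically in a finite-dimensional normed space. Fix an optimal solution of the whole instance, and call its servers *references*. Assign each request to a reference that serves it.

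For $t=1,\dots,T$, first move the plan's servers from $x_{t-1}$ to $x_t$ along an optimal matching. Then make the references' moves for step $t$, in a fixed order. All moves follow segments at unit speed, one server at a time. Next let everything rest for time $h_t$, and let $\theta_t$ be the midpoint of this rest. After step $T$, move the plan to the references' final configuration, at cost at most $3\,\mathrm{OPT}$.

The plan's servers now travel at most $5\,\mathrm{OPT}$. The total duration $\Theta$ satisfies $\mathbb E\Theta\le2N\cdot\mathrm{OPT}$. Let $D(p,\theta)$ be the distance from $p$ to the nearest plan server at time $\theta$, so that $\mathsf{rent}_t=D(r_t,\theta_t)$.

**Gaps.** The sampled requests assigned to a reference cut its timeline $[0,\Theta]$ into *gaps*. At both ends of a gap, a plan server coincides with the reference. For unsampled $t$, let $[\alpha_t,\omega_t]$ be its gap, and let $\delta_t$ be the distance its reference travels in that gap. Then
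$$D(r_t,\alpha_t)\le\delta_t\quad\text{and}\quad D(r_t,\omega_t)\le\delta_t.\tag{3}$$

**Misses.** Let $s$ be a scale in band $\sigma$. An unsampled request $t$ is an *$s$-miss* if $100s<\mathsf{rent}_t\le200s$ and $\delta_t\le s$. Every $s$-miss is a tick of band $\sigma$. It is *long* if $\omega_t-\alpha_t>N^5\sigma/3$, and *short* otherwise. Let $\mathsf{long}_s$ and $\mathsf{short}_s$ count the two kinds. A request that is not a miss at any scale has rent at most $200\delta_t$, so
$$\sum_t\mathsf{rent}_t\le200\Big(\sum_{t\text{ unsampled}}\delta_t+\sum_ss\,\mathsf{long}_s+\sum_ss\,\mathsf{short}_s\Big).\tag{4}$$

### 5.2. Bounding the Rent

**Lemma 5.2.** *The first two sums on the right of (4) have expectation $O(\mathrm{OPT}/\varepsilon)$.*

*Proof.* Fix a move of a reference. The unsampled requests in its gap form one run on each side of the move, so their expected number is at most $2/\varepsilon$. This bounds the first sum.

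For the second sum, use the following rule at scale $s$. At each tick, start a run with probability $N^{-4}$. The run bets on this request and on later requests of the same reference, up to and including the first sampled one.

Let $\kappa_s$ count the gaps that contain a long $s$-miss. Suppose runs start exactly at the first such miss of each gap. Then all long $s$-misses are bets, and at most $\kappa_s$ bets are sampled. This event has probability at least $e^{-b_s}$, where $b_s=4\kappa_s\ln N+2|H_\sigma|/N^4$.

A gap of duration $\gamma$ counts in $\kappa_s$ only if $s<3\gamma/N^4$. Hence $\sum_ss\kappa_s\le6k\Theta/N^4$. Together with (2), this gives $\mathbb E\sum_ss(\kappa_s+b_s)=O(\mathrm{OPT})$. Now apply Lemma 4.3 at each scale. $\square$

The third sum is the main part of the analysis.

**Lemma 5.3.** $\mathbb E\sum_ss\,\mathsf{short}_s=O(\varepsilon^{-1}\log N)\cdot\mathrm{OPT}$.

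*Proof of Theorem 5.1.* Combine (1) and (4) with Lemmas 5.2 and 5.3. $\square$

Lemma 5.3 is proved in Appendix C. The idea is that, by (3), a short miss occurs at a place that the plan leaves and soon revisits. Measure the plan's movement at each resolution, counting servers that travel together only once. Leaving and revisiting requires either a detour or two separate groups of servers, and both disappear at a coarser resolution. So the movement near the misses of a band is bounded by the drop in measured movement across that band. These drops telescope, and only the movement near misses needs to be sketched.

## 6. A Matching Lower Bound

**Theorem 6.1.** *For all sufficiently large $n$ and all $\varepsilon\le1/2$, there is an $n$-point metric on which every randomized algorithm with a sample has competitive ratio*
$$\Omega\big(\min\{\varepsilon^{-1}\log n,\ (\log n)^{1.45}\}\big).$$
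*This holds both for MTS and for $k$-server with $k=n-1$.*

The proof, in Appendix D, has two steps. We first build a game without a sample in which every step declares some states unsafe, and online algorithms cannot cheaply avoid them. We then hide this game from the sample. Each state is replaced by many copies, and all are requested except one random copy of each safe state. The sample overlooks so many copies that it cannot tell whether one was spared.

## 7. Closing Remarks

A sample of constant rate reduces the competitive ratios of $k$-server and MTS to a single logarithm. Three questions remain open.

1. Our bounds do not match for $\varepsilon<(\log k)^{-0.45}$. How small must $\varepsilon$ be before the randomized ratio returns to $\Theta(\log^2k)$?
2. Can the algorithm tolerate a corrupted sample, as in Hebbar et al. (2026)?
3. On which metrics does a sample of constant rate give a constant ratio?

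## References

- Alon, Ben-Eliezer, Dagan, Moran, Naor, and Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.
- Antoniadis, Coester, Eliáš, Polak, and Simon. Online metric algorithms with untrusted predictions. *ICML*, 2020.
- Argue, Frieze, Gupta, and Seiler. Learning from a sample in online algorithms. *NeurIPS*, 2022.
- Bender and Farach-Colton. The level ancestor problem simplified. *Theor. Comput. Sci.*, 2004.
- Blumer, Ehrenfeucht, Haussler, and Warmuth. Occam's razor. *Inf. Process. Lett.*, 1987.
- Borodin, Linial, and Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 1992.
- Bubeck, Coester, and Rabani. The randomized $k$-server conjecture is false! *STOC*, 2023.
- Bubeck, Cohen, Lee, and Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SIAM J. Comput.*, 2021.
- Burley. Traversing layered graphs using the work function algorithm. *J. Algorithms*, 1996.
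- Chrobak, Karloff, Payne, and Vishwanathan. New results on server problems. *SIAM J. Discrete Math.*, 1991.
- Coester, Koutsoupias, and Zbysiński. The $k$-server conjecture is true. arXiv:2609.15979, 2026.
- Coester and Tudose. Markov metrical task systems. arXiv:2611.37867, 2026.
- Emek, Fraigniaud, Korman, and Rosén. On the additive constant of the $k$-server work function algorithm. *Inf. Process. Lett.*, 2010.
- Emek, Gil, Pacut, and Schmid. Online algorithms with randomly infused advice. arXiv:2302.05366, 2023.
- Fakcharoenphol, Rao, and Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
- Gupta, Kehne, and Levin. Set covering with our eyes wide shut. *SODA*, 2024.
- Hebbar, Kumar, Levin, Naor, and Panigrahi. Online algorithms with a sample: Tight bounds and adversarial robustness. arXiv:2609.21889, 2026.
- Kaplan, Naori, and Raz. Competitive analysis with a sample and the secretary problem. *SODA*, 2020.
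- Koutsoupias and Papadimitriou. On the $k$-server conjecture. *J. ACM*, 1995.
- Leighton and Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.
- Lindermayr, Megow, and Simon. Double coverage with machine-learned advice. *ITCS*, 2022.
- Manasse, McGeoch, and Sleator. Competitive algorithms for server problems. *J. Algorithms*, 1990.
- OpenAI. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, 2026.
- Zhu, Gollapudi, and Panigrahi. Learning-augmented rent-or-buy with a sample. *ICML*, 2026.
- *The competitive ratio of stochastic $k$-server.* arXiv:2612.11992, 2026.
- *The randomized $k$-server conjecture is true, for i.i.d. requests.* arXiv:2612.20155, 2026.

## A. Standard Results

For a request sequence with work functions $W_t$, its *extended cost* is $\mathsf{ext}=\sum_t\max_x\{W_t(x)-W_{t-1}(x)\}$.

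**Theorem A.1** (Koutsoupias & Papadimitriou, 1995). *For $k$-server on a finite metric, $\mathsf{ext}\le2k\min_xW_T(x)+a$, where $a$ depends only on the metric and the initial configuration.*

**Corollary A.2.** *Every sample has $\mathsf{ext}\le4m\cdot\mathrm{OPT}$.*

*Proof.* Serving the sample optimally and returning to $x_{\rm in}$ shows that $W_T\le W_0+2\,\mathrm{OPT}$. For MTS, it follows that $\mathsf{ext}\le\sum_x(W_T(x)-W_0(x))\le2n\,\mathrm{OPT}$.

For $k$-server we follow Emek et al. (2010). Append many cycles of requests to the $k$ initial points. A schedule that does not visit $x_{\rm in}$ must move in every cycle. So after enough cycles, the work function equals $W_0+W_T(x_{\rm in})$. Repeating the extended sequence $i$ times gives $i\cdot\mathsf{ext}\le2k\,i\,W_T(x_{\rm in})+a$. Let $i\to\infty$. $\square$

**Theorem A.3** (Hoeffding). *A sum of $L$ independent variables in $[-1,1]$ falls at least $\lambda$ below its mean with probability at most $e^{-\lambda^2/(2L)}$.*

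## B. Proofs of Lemma 4.4 and Theorem 4.1

### B.1. Proof of Lemma 4.4

**The Guesser.** At each tick, $G_j$ produces $a\ge0$ candidates with probability $(1-N^{-4})N^{-4a}$. For each candidate it guesses a header uniformly at random. The header consists of the window length, $\ell=2^J$, $\tau_0$, $\tau_\ell$, and one landmark for each of $u=0$ and $u=\ell$. For a given walk, a correct header has probability $N^{-O(1)}$ and gives a $J$-sketch.

For $i=J-1,\dots,j$, the guesser refines its $(i+1)$-sketch. For each multiple $u$ of $2^i$, it draws a beacon independently as follows.

- *Time.* Let $v^-$ be the largest multiple of $2^{i+1}$ that is at most $u-3\cdot2^i$. Let $v^+$ be the smallest that is at least $u+3\cdot2^i$. Draw a uniform tick between the times of the beacons at $v^-$ and $v^+$, inclusive. Use $\tau_0$ if $v^-<0$, and $\tau_\ell$ if $v^+>\ell$.
- *Place.* Let $v\in[0,\ell]$ be a multiple of $2^{i+1}$ with $|v-u|\le2^i$, and let $p_v$ be its landmark. Draw a uniform landmark from $B(p_v,(3A+1)2^i\eta)$.

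Malformed candidates are discarded.

**One Refinement.** For $i\ge-1$ and $0\le u\le\ell$, put
$$V_i(u)=\max\{1,|P\cap B(y_u,A2^i\eta)|\}\cdot\#\{\text{ticks in }[\tau_{u-\lfloor2^i\rfloor},\tau_{u+\lfloor2^i\rfloor}]\}.$$
This is nondecreasing in $i$ and lies in $[1,N^{12}]$.

Suppose the $(i+1)$-sketch is correct. The range of times then contains $[\tau_{u-2^i},\tau_{u+2^i}]$ and is contained in $[\tau_{u-6\cdot2^i},\tau_{u+6\cdot2^i}]$.

If $B(y_u,A2^i\eta)$ has no landmark, every place is correct. Otherwise $B(y_v,A2^{i+1}\eta)$ has one too, so $d(p_v,y_u)\le(2A+1)2^i\eta$. The ball we draw from then contains $B(y_u,A2^i\eta)$ and is contained in $B(y_u,8A2^i\eta)$.

In both cases the new beacon is correct with probability at least $V_i(u)/V_{i+3}(u)$. So the refinement succeeds with probability at least $e^{-c_i}$, where $c_i=\sum_u\ln(V_{i+3}(u)/V_i(u))$.

**Summing.** If $|u'-u|\le2^{i-1}$, then $V_{i-1}(u')\le V_i(u)$ and $V_{i+3}(u)\le V_{i+4}(u')$. Each $u$ has at least $2^{i-1}$ such indices $u'$, and each $u'$ arises from at most two values of $u$. Hence
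$$\sum_i2^ic_i\le4\sum_{u'=0}^{\ell}\sum_i\ln\frac{V_{i+4}(u')}{V_{i-1}(u')}\le20(\ell+1)\ln N^{12}.$$
A walk adds $O(\log N)+\sum_{i\ge j}c_i$ to $b_j$ for each $j\le J$. It therefore adds $O(\ell\log N)$ to $\sum_j2^jb_j$. The factors $1-N^{-4}$ add at most $2|H_\sigma|/N^4$ to each $b_j$, and $\sum_j2^j<N$. $\square$

### B.2. Proof of Theorem 4.1

If $\mathrm{OPT}=0$, Lemma 4.2 suffices. Otherwise, rescale so that $\mathrm{OPT}=1/4$. Travelling from $x_t$ through $x_{\rm in}$ to the optimal solution's state shows that $\mathsf{rent}_t\le3\,\mathrm{OPT}<1$. So only bands $\sigma\le1/N$ matter.

**The Metric of a Band.** Fix such a band, and let $\eta=\sigma/32$. Give each pair $x,y$ an edge of length $0$ if $d(x,y)<\eta/n$, and of length $\min\{d(x,y),N\sigma\}$ otherwise. Let $d'$ be the shortest-path pseudometric. If $d'(x,y)<N\sigma$, then $d(x,y)\le d'(x,y)+\eta$.

Let $M_\sigma$ be the $d'$-length of the plan. A move of length $\delta$ contributes at most $\min\{\delta,N\sigma\}$, and contributes nothing if $\sigma>N\delta$. Over all bands it contributes at most $5\delta$. Thus $\sum_\sigma M_\sigma\le10\,\mathrm{OPT}$.

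**The Walks.** Map $(X,d')$ into $\ell_\infty^n$ preserving distances, and view the plan as a polygonal curve. Take $P_t=X$ and $A=3$. Split the ticks into windows of $N^6$ ticks, the last possibly shorter.

In one window, consider the part of the curve between its first and last ticks. Let $a(t)$ be the arc length at which this part reaches $x_t$. Let $y_u$ be its point at arc length $u\eta$, or its endpoint if it is shorter. Let $\tau_u$ be the first tick with $a(t)\ge u\eta$, or the last tick if there is none. Let $u$ run up to the least positive multiple of $N$ that reaches the endpoint, and cut the sequence into walks of length $N$. Over all windows,
$$\Lambda\le M_\sigma/\eta+N(1+|H_\sigma|/N^6).$$

**The Rule.** At scale $s=2^j\sigma$, run $G_j$. At tick $t$, consider the latest nonempty list of sketches. Take its last beacon $(p,\tau)$ with $\tau\le t$, or its first beacon if there is none. Bet on $t$ if $g_t(p)>s/2$.

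Suppose the sketches are correct. Let $u$ be the last index in the window with $\tau_u\le t$, so that $d'(y_u,x_t)\le\eta$. Beacons with index at most $u-2^j$ have time at most $t$. Those with index above $u+2^j$ have time above $t$. Hence the chosen index $v$ satisfies $|v-u|\le2^{j+1}$, and the landmark $x_t$ is within $3\cdot2^j\eta$ of $y_v$. It follows that $d'(p,x_t)\le6\cdot2^j\eta$, and so $d(p,x_t)<s/4$.

Thus every $t$ with $\mathsf{rent}_t>s$ is a bet, and every sampled bet has $f_t(x_t)>s/4$. Let $\kappa_s$ count the sampled $t$ with $f_t(x_t)>s/4$. By Lemma 4.2, $\sum_ss\kappa_s\le8\,\mathrm{OPT}$. Lemmas 4.3 and 4.4 now give
$$\varepsilon\,\mathbb E\sum_t\mathsf{rent}_t=O\Big(\mathrm{OPT}+\mathbb E\sum_{\sigma\le1/N}\big[(M_\sigma+N\sigma)\log N+\sigma|H_\sigma|/N^3\big]\Big).$$
By (2), the right side is $O(\log N)\cdot\mathrm{OPT}$. The theorem follows from (1). $\square$

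## C. Proof of Lemma 5.3

In this appendix, "server" means a server of the plan.

**Epochs.** For an offset $o\in\{0,1/3\}$ and $\nu\in\mathbb Z$, the *level-$\nu$ epochs* are the intervals between consecutive points of $N^\nu(\mathbb Z+o)$. Since $N\equiv1\pmod3$, the epochs of each offset are nested. For band $\sigma=N^\nu$, call level $\nu-1$ *fine* and level $\nu+5$ *coarse*.

Points of the two coarse grids are at least $N^5\sigma/3$ apart. So the gap of each short miss lies in a coarse epoch for at least one offset. We fix an offset and count only the short misses for which this holds, losing a factor of two. We say that such a miss *belongs to* that epoch.

**Cells.** In a level-$\nu$ epoch, link two servers if they are within $2N^\nu$ of each other at some moment. A *cell* is an epoch together with a connected component of these links. Cells are nested across levels.

The *trace* of a cell is the set of positions of its members during its epoch. It has diameter at most $2kN^\nu$. In particular, fine traces of band $\sigma$ have diameter below $\sigma/1000$.

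The *weight* $w$ of a cell is the largest distance between a member's positions at the two ends of the epoch. Let $\Phi_\nu\in[0,5\,\mathrm{OPT}]$ be the total weight of the level-$\nu$ cells.

A *stretch* is a server together with a time interval. It *owns* the fine cells of that server whose epochs lie inside the interval. Their total weight is at least the displacement of the stretch minus $2\sigma/N$.

For a coarse epoch $I$ of band $\sigma$, let $\mathcal C_I$ be the set of fine cells in $I$ whose trace meets $B(r_t,100s)$ for some $s$-miss $t$ of the band that belongs to $I$. Let $M_I$ be their total weight. Note that $M_I\le N^5\sigma$.

### C.1. The Movement near Misses

**Lemma C.1.** $\sum_\sigma\sum_IM_I\le330\,\mathrm{OPT}$.

*Proof.* Any two servers that visit $B(r_t,100s)$ during $I$ are linked in $I$. So each miss, together with all fine cells that it puts into $\mathcal C_I$, is associated with one coarse cell. Fix a coarse cell $\Gamma$ and a member $z$ that attains $w(\Gamma)$.

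Let $\psi(p)$ be the distance from $p$ to the position of $z$ at the start of $I$. Record $\psi(z)$ at the endpoints of the fine epochs, and let $\Psi$ be its running maximum. A fine cell containing $z$ has the *credit interval* $(\Psi_{\rm start},\Psi_{\rm end}]$, and its *credit* is the length of this interval. Other cells have no credit.

Credit intervals are disjoint. A nonempty one lies between the values of $\psi(z)$ at the two ends of its epoch. So the *excess* of a cell, defined as its weight minus its credit, is nonnegative. The credits sum to at least $w(\Gamma)$. Hence the total excess $E_\Gamma$ of the fine cells in $\Gamma$ satisfies
$$E_\Gamma\le\sum_{\text{fine }C\subseteq\Gamma}w(C)-w(\Gamma).\tag{5}$$

Let $t$ be an $s$-miss associated with $\Gamma$, and write $r=r_t$. At time $\theta_t$, no server is in $B(r,100s)$. By (3), there are two stretches inside this ball:

- an *outgoing* one, which starts at time $\alpha_t$ within $s$ of $r$, and ends on first reaching distance $100s$;
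- an *incoming* one, which starts after $\theta_t$ at distance $100s$, and ends at time $\omega_t$ within $s$ of $r$.

They own disjoint sets of cells, each of weight at least $98s$. The map $\psi$ sends the traces of these cells into
$$J_t=[\psi(r)-101s,\ \psi(r)+101s].$$

We claim that these cells have total excess at least $44s$. Consider the outgoing stretch until it first reaches distance $50s$. If no cell owned by this part contains $z$, those cells alone have excess at least $48s$. Otherwise, the first cell of the outgoing stretch that contains $z$ has its trace within $51s$ of $r$. From the start of that cell on, $\Psi\ge\psi(r)-51s$. The two stretches then have total credit at most $152s$, and so total excess at least $196s-152s=44s$. This proves the claim.

Thus $|J_t|$ is at most five times the excess of the cells whose traces map into $J_t$. Choose a minimal subfamily of the intervals $J_t$ with the same union. It covers each real number at most twice, so $|\bigcup_tJ_t|\le10E_\Gamma$. The cells of $\mathcal C_I$ inside $\Gamma$ have their credit intervals in this union. Their total weight is therefore at most $11E_\Gamma$.

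By (5), band $N^\nu$ contributes at most $11(\Phi_{\nu-1}-\Phi_{\nu+5})$. These nonnegative terms telescope to at most $11\cdot6\cdot5\,\mathrm{OPT}$. $\square$

### C.2. Pins and Walks

**Pins.** Fix a coarse epoch $I$ and $\rho\ge\sigma/64$. Run through $I$ forwards or backwards, starting with no pins. Whenever a server is at distance at least $\rho$ from all present pins, place a *$\rho$-pin* at its position. Remove a pin $q$ as soon as $D(q,\cdot)$ reaches $50\rho$.

Present pins are at least $\rho$ apart, and every server is always within $\rho$ of one. A pin lasts at least $\rho$ time units before removal, so the process is finite.

Call a pin *relevant* if it is removed during the run and lies within $50s$ of an $s$-miss belonging to $I$, for some $s\ge\rho$ in the band.

**Lemma C.2.** *In one run, the relevant pins can be given disjoint subsets of $\mathcal C_I$, each of weight at least $\rho/8$, such that the trace of every cell given to a pin $q$ meets $B(q,\rho/4)$. In particular, there are at most $8M_I/\rho$ relevant pins.*

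*Proof.* Follow the server that placed $q$ until it is first $\rho/4$ away. Give $q$ the cells owned by this stretch. They lie in $\mathcal C_I$ and weigh at least $\rho/4-2\sigma/N\ge\rho/8$.

The pin is present throughout its stretch. So whenever the stretches of two pins overlap in time, their servers are at least $\rho/2>\sigma/1000$ apart. Hence they own no common cell. $\square$

**Marks.** Consider the forward $s$-pins, and let $t$ be an $s$-miss belonging to $I$. Let $\theta'_t\ge\alpha_t$ be the last time before $\theta_t$ with $D(r_t,\theta'_t)\le s$. At that time, some present pin $q$ has $d(q,r_t)\le2s$ and $D(q,\theta'_t)\le s$. Choose one and call it an *$s$-mark*.

Since $D(q,\theta_t)>98s$, this pin is removed at some time $\theta_q^+<\theta_t$. Let $\theta_q^-$ be the last time before $\theta_q^+$ with $D(q,\cdot)=10s$. Then
$$\theta'_t<\theta_q^-<\theta_q^+<\theta_t,\qquad D(q,\cdot)\ge10s\ \text{ on }[\theta_q^-,\theta_q^+].\tag{6}$$
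Marks are relevant pins, so $I$ has at most $8M_I/s$ marks of scale $s$.

**Windows and Landmarks.** Consecutive ticks are more than $\sigma$ apart on the clock. So the ticks in the interior of $I$ form a window. We use Lemma 4.4 with $\eta=\sigma$ and $A=23$.

To define $P_t$, follow the references from request $t$ until they have travelled a further $N^5\sigma$ in total, or until the instance ends. Record each reference's starting position, and its position after every $\sigma$ of its own travel. This gives at most $k+N^5$ landmarks, independently of the sample. Every miss belonging to $I$ is within $\sigma$ of a landmark of the window. Hence every $s$-mark is within $3s$ of one.

Call a tick *timely for $q$* if it is the first tick at or after some time in $[\theta_q^-,\theta_q^+]$. The timely ticks for $q$ are consecutive, and by (6) they lie in the window.

**Lemma C.3.** *There is a family of walks in the window of $I$, of total length $O(M_I/\sigma)$, with the following property. Each mark $q$ of scale $s=2^j\sigma$ can be assigned a walk and an index such that, in every $j$-sketch of that walk, the beacon $(p,\tau)$ at that index has $d(p,q)\le43s$ and $\tau$ timely for $q$.*

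*Proof.* Use the forward $\rho$-pins with $\rho=\sigma/64$. When a pin is removed, some server is at distance $50\rho$ from it. Choose a present pin within $\rho$ of that server as its *successor*. The successor is within $\sigma$, and is removed strictly later, if at all.

Let $F$ be the set of removed pins that lie within $20s$ of an $s$-mark, for some $s$ in the band. They are relevant, so $|F|\le512M_I/\sigma$. Make $F$ a forest in which the parent of a pin is its successor, when the successor is in $F$.

Split the forest into paths by joining each internal node to a child of greatest height. Extend each path towards the root by as many nodes as it has, stopping if it reaches the root. The resulting *ladders* have at most $2|F|$ nodes in total. If a node starts a downward path of $a$ nodes, then one ladder contains the node and its next $a$ ancestors, as far as these exist.

Turn each ladder into a walk directed towards the root. The points $y_u$ are its pins. The tick $\tau_u$ is the first tick of the window at or after the removal of $y_u$, or the last tick if there is none. Repeat the last entry until the length is a power of two. The total length is at most $4|F|$, and each length is at most $2|F|\le N^6$.

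Now fix a mark $q$ of scale $s=2^j\sigma$. At time $\theta_q^-$, take a present pin $q_1$ within $\rho$ of a server at distance $10s$ from $q$. Let $q_2,q_3,\dots$ be its chain of successors. For $i\le8\cdot2^j$ we have $d(q_i,q)\le10s+i\sigma\le18s$. No such pin can be present at $\theta_q^+$, when $D(q,\cdot)=50s$. By induction, all these pins exist, lie in $F$, and are removed during $[\theta_q^-,\theta_q^+]$.

Hence $q_{4\cdot2^j},\dots,q_{8\cdot2^j}$ are consecutive in one ladder. Choose a multiple $u$ of $2^j$ such that the indices $u\pm2^j$ lie in this part of the ladder. The time of the beacon at $u$ is then timely for $q$. Some landmark is within $23s$ of $y_u$, so $d(p,y_u)\le23s$ and $d(p,q)\le43s$. $\square$

### C.3. The Betting Rule

At scale $s=2^j\sigma$, run $G_j$. Each beacon $(p,\tau)$ raises $a\ge0$ *alarms* with probability $2^{-a-1}$. Each alarm is a pair $(c,\tau)$, where $c$ is an independent uniform landmark in $B(p,46s)$. The rule bets on a tick $t$ if some alarm $(c,\tau)$, from a window containing $t$, satisfies both of the following:

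1. $\tau\le t$ and $d(r_t,c)\le5s$;
2. no sampled tick $t'$ with $\tau\le t'<t$ has $d(r_{t'},r_t)\le s$.

Fix a sample, and put $M=\sum_IM_I$ for this band. Call the seed *successful* if:

- $G_j$ sketches the walks of Lemma C.3, over all coarse epochs, as in Lemma 4.4;
- each $s$-mark $q$ receives one alarm from its assigned beacon, with $d(c,q)\le3s$;
- there are no other alarms.

**Lemma C.4.** *With a successful seed, every $s$-miss belonging to a coarse epoch is a bet, and at most $\kappa_s:=512M/s$ bets are sampled.*

*Proof.* Let $t$ be such a miss, and let $(c,\tau)$ be the alarm of its mark $q$. Condition 1 follows from (6) and $d(q,r_t)\le2s$. A sampled tick $t'\in[\tau,t)$ has a server on $r_{t'}$ at a time in $(\theta'_t,\theta_t)$. By the choice of $\theta'_t$, we have $d(r_{t'},r_t)>s$. So condition 2 holds too.

Now let $t$ be a sampled bet in the window of $I$, caused by the alarm $(c,\tau)$ of a mark $q$. Let $\theta^*\in[\theta_q^-,\theta_q^+]$ witness that $\tau$ is timely, so that $\theta^*\le\theta_t$. Since $d(r_t,q)\le8s$, (6) gives $D(r_t,\theta^*)\ge2s$.

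Consider the backward $\rho$-pins with $\rho=s/64$. Charge $t$ to a pin that is present at $\theta_t$ and within $\rho$ of $r_t$. The backward run removes this pin before it reaches $\theta^*$. The pin is within $11s$ of an $s$-miss, so it is relevant.

Suppose a sampled bet $t'<t$ is charged to the same pin. The pin is present at $\theta_{t'}$, so $\theta^*<\theta_{t'}$ and hence $\tau\le t'$. Also $d(r_{t'},r_t)\le2\rho\le s$. This contradicts condition 2. The charge is therefore injective, and Lemma C.2 gives the bound. $\square$

**Lemma C.5.** *The seed at scale $s$ is successful with probability at least $e^{-b_s}$, where the sum of $s\,b_s$ over the band is $O(M\log N+\sigma|H_\sigma|/N^3)$.*

*Proof.* The walks have total length $\Lambda=O(M/\sigma)$. So the contribution of the sketches obeys the bound, by Lemma 4.4. Condition on correct sketches.

At scale $s$ there are at most $2\Lambda/2^j=O(M/s)$ beacons and at most $8M/s$ marks. All beacons therefore raise the right number of alarms with probability $e^{-O(M/s)}$. Over the $\log_2N$ scales, this contributes $O(M\log N)$.

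It remains to place the alarms. Write $v(p,r)=\max\{1,|P\cap B(p,r)|\}$, where $P$ is the landmark set of the window. For a mark $q$ with beacon $(p,\tau)$,
$$B(q,3s)\subseteq B(p,46s)\subseteq B(q,89s),$$
and the first ball contains a landmark. So the alarm is placed correctly with probability at least $v(q,3s)/v(q,89s)$.

Fix a point $z_C$ in the trace of each cell $C$. If Lemma C.2 gives $C$ to $q$, then $d(z_C,q)\le s$. Hence, within $I$,
$$\sum_s\ \sum_{s\text{-marks }q}s\ln\frac{v(q,89s)}{v(q,3s)}\ \le\ 8\sum_{C\in\mathcal C_I}w(C)\sum_s\ln\frac{v(z_C,128s)}{v(z_C,2s)}\ \le\ 48M_I\ln N^6.$$
Summing over $I$ completes the proof. $\square$

*Proof of Lemma 5.3.* Apply Lemma 4.3 at each scale and for each offset, using Lemmas C.4 and C.5. For one offset, the expected sum of $s$ times the number of counted $s$-misses is at most
$$\frac2\varepsilon\,\mathbb E\sum_ss(\kappa_s+b_s)=O(\varepsilon^{-1})\ \mathbb E\sum_\sigma\Big(\log N\sum_IM_I+\frac{\sigma|H_\sigma|}{N^3}\Big).$$
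By Lemma C.1 and (2), this is $O(\varepsilon^{-1}\log N)\cdot\mathrm{OPT}$. $\square$

## D. Proof of Theorem 6.1

**The Base Game.** Let $L$ be large, and let $Q$ be the largest power of $3$ with $Q\le L^{0.9}$. Put $S=Q3^L$ and $\lambda=L/(12\sqrt Q)$. The game has steps $t=1,\dots,S$, and we write $u_t=(t-\frac12)/S$.

For each level $i\in\{1,\dots,L\}$, split $[0,1]$ into *level-$i$ intervals* of length $3^{1-i}$. Split the middle third of each into $Q$ equal *blocks*, and give every block an independent fair sign. Level $i$ is *active* at step $t$ if $u_t$ lies in a level-$i$ block. In that case, let $\zeta_i(t)$ be the sign of the block. The blocks containing $u_t$ are nested.

Let $\varphi_i(u)$ be the distance from $u$ to $3^{1-i}\mathbb Z$. The states are the pairs $(t,a)$ with $a\in\{\pm1\}^L$, placed in $\ell_\infty^{L+1}$ at
$$\big(u_t,\ a_1\varphi_1(u_t),\ \dots,\ a_L\varphi_L(u_t)\big).$$
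There are $n_0=S2^L$ states, and distances between distinct states lie in $[1/S,1]$.

At step $t$, the *safe* states are the pairs $(t,a)$ with $\sum_{i\text{ active}}a_i\zeta_i(t)>\lambda$. They cost nothing. All other states cost $R/S$, where $R\le\lambda Q/3$ is a parameter.

**Lemma D.1.**

1. *Every online algorithm without a sample pays at least $R/2$ in expectation, from any initial state.*
2. *There is an offline path that moves $1/S$ between consecutive steps and is unsafe in an expected fraction at most $\exp(-L^{0.1}/288)$ of the steps.*

*Proof.* For part 1, we may assume that the algorithm is deterministic. Fix $t$. For each active $i$, let $\tilde a_i$ be bit $i$ of the last safe state used before the current level-$i$ block began. Use the initial state if there is none.

The bit $\tilde a_i$ is fixed before $\zeta_i(t)$ affects the game. Exposing the nested blocks from coarse to fine shows that the products $\tilde a_i\zeta_i(t)$ are independent fair signs. So their sum is at most $0$ with probability at least $1/2$. In that event, either the algorithm is unsafe at step $t$, or more than $\lambda/2$ of its active bits differ from $\tilde a$.

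An *$i$-flip* is a safe step at which level $i$ is active and bit $i$ differs from that of the previous safe (or initial) state. These two states are at least $3^{-i}$ apart. Hence
$$\sum_i3^{-i}\,\#\{i\text{-flips}\}\le\tfrac32\cdot\text{movement}.$$
At a safe step, bit $i$ can differ from $\tilde a_i$ only if the current block contains an $i$-flip. A level-$i$ block has $S3^{-i}/Q$ steps. Summing over $t$ gives
$$\frac S2\le\mathbb E\,\#\{\text{unsafe steps}\}+\frac2\lambda\cdot\frac SQ\cdot\frac32\,\mathbb E[\text{movement}].$$
Multiply by $R/S$ and use $3R\le\lambda Q$.

For part 2, let $a_i$ be the majority of the $Q$ signs in the current level-$i$ interval. This bit changes only where $\varphi_i=0$, so the path is $1$-Lipschitz in $u$.

For a uniform step $t$, the levels are active independently with probability $1/3$. Given that level $i$ is active, $\mathbb E[a_i\zeta_i(t)]$ is the mean absolute value of an average of $Q$ fair signs, which is at least $1/(2\sqrt Q)$. So the score is a sum of $L$ independent variables in $[-1,1]$, with mean at least $2\lambda$. By Theorem A.3, it is at most $\lambda$ with probability at most $e^{-L/(288Q)}$. $\square$

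**Hiding the Game.** Given $n$, take the largest $L$ with $n_0^8\le n$, so that $L=\Theta(\log n)$. Replace each state by at least $n_0^7$ copies, using $n$ points in total. Copies of one state are $1/S$ apart, and other distances are inherited. Set
$$R=\Big\lfloor\min\Big\{\frac{\lambda Q}3,\ \frac{\ln n_0}{\ln(1/(1-\varepsilon))}\Big\}\Big\rfloor=\Omega\big(\min\{(\log n)^{1.45},\ \varepsilon^{-1}\log n\}\big).$$

In each step, *spare* an independent uniform copy of every safe state. The step consists of $R$ rounds. Each round has a fixed time slot for every point, and every point that is not spared is requested in its slot.

As a task, a request costs $\infty$ at its point and $0$ elsewhere. An algorithm with $n-1$ servers may be assumed lazy, and its uncovered point then solves this task system at the same cost. Conversely, the servers can follow any solution of the task system. So it suffices to treat the task system.

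**The Offline Cost.** Follow the path of Lemma D.1, using the spared copy whenever the state is safe. In other steps, two moves between copies per round avoid all requests. Reaching the start of the path costs at most $1$. So for large $L$,
$$\mathbb E\,\mathrm{OPT}\le2+2R\exp(-L^{0.1}/288)\le3.$$

**The Sample.** Fix a step and a state with $c$ copies. Let $\mathcal P$ be the law of the sampled requests to these copies when none is spared. Let $\mathcal P'$ be the law when a uniform copy is spared.

A requested copy is absent from the sample with probability $\pi=(1-\varepsilon)^R\ge1/n_0$. The likelihood ratio $d\mathcal P'/d\mathcal P$ is the number of absent copies divided by $c\pi$. Under $\mathcal P$, it has mean $1$ and variance at most $1/(c\pi)\le n_0^{-6}$. So the two laws are within total variation distance $n_0^{-3}$. Under $\mathcal P'$, given the sample, the spared copy is uniform among the absent ones.

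**The Online Cost.** Given an algorithm $\mathcal A$ with a sample, we construct an algorithm for the base game. It draws a fake sample in advance, using $\mathcal P$ independently for every step and state, and gives this sample to $\mathcal A$. On learning the safe states of a step, it spares a uniform absent copy of each, if one exists. It then simulates $\mathcal A$ through the step. There are at most $n_0^2$ pairs of a step and a state. So the joint law of the simulated instance and sample is within total variation distance $1/n_0$ of the true law.

If $\mathcal A$ stands still throughout some round, it occupies a spared copy. The base algorithm then moves to the corresponding safe state. Otherwise $\mathcal A$ pays at least $R/S$ in this step, and the base algorithm stays where it is. So the base algorithm pays at most twice as much as $\mathcal A$.

From the first step in which the simulated cost exceeds $R$, the base algorithm instead stops moving, and pays at most $R$ more. Its total cost is thus at most $3\min\{\mathsf{cost}(\mathcal A),R\}$. By Lemma D.1, this minimum has expectation at least $R/6$ in the simulation. Under the true law,
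$$\mathbb E\,\mathsf{cost}(\mathcal A)\ge R/6-R/n_0\ge R/7.$$

Finally, concatenate independent repetitions of the construction. The online bound applies to each repetition after conditioning on the others, since in the simulation its starting state is independent of its signs. The offline bound holds from any starting state. As the number of repetitions grows, any additive constant becomes negligible, and so the competitive ratio is at least $R/21$. $\square$
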